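# TRACEABILITY WITHOUT REGULARITY: ALTERNATION DECIDES REPRESENTABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The traceability budget counts the named hyperplanes needed to reproduce a decision almost surely. Its known characterization needs binary labels and a feature law equivalent to Lebesgue measure, and its obstruction classification also needs a definable boundary. We remove all three assumptions. Let $A$ be the largest number of label changes that occurs with positive probability along a sequence monotone in each of the $M$ named directions. For every law and every measurable finite-label decision, the number of strict or weak named cuts required lies between $A$ and $2M^2(A+1)^q$, where $2q$ counts the chambers of the vocabulary. The exponent is optimal for every vocabulary. Alternation along convex sequences decides whether any finite set of added directions can repair a failure. In dimension $m$, the worst-case cost is a tower of height $m$. These criteria give an exhaustive classification that recovers the three known obstructions and adds a fourth, caused by ties. Sample cut counts converge almost surely to the population cut count.

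## 1 INTRODUCTION

An exact explanation rewrites a frozen decision using thresholds on named quantities. Anonymous (2026) measures its cost by the traceability budget $K$. Gate I of that audit asks whether $K$ is finite, and Gate II asks for its value. For a binary decision under a law equivalent to Lebesgue measure, $K$ is the least number of named hyperplanes covering the essential boundary (their Theorem 7). If that boundary is also definable and regularly stratified, failure has three causes: information loss (B1), a curved patch (B2) or a flat patch with an unnamed normal (B3) (their Theorem 12).

These hypotheses exclude common interfaces. Quantized measurements have atoms. Adding a derived scalar, the repair proposed for B2, makes the feature law singular. The conclusions can also fail outside the hypotheses: Section 4 gives a decision with infinite budget whose essential boundary is a single point.

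We replace the boundary by sequences of records along which the label keeps changing. A cut that crosses such a sequence rarely explains few of the changes, so a long sequence forces a large budget. Our main results are the converses. First, monotone alternation bounds the named budget by a polynomial of optimal degree. Second, convex alternation characterizes the decisions that some finite linear vocabulary can express, with optimal tower height. Third, these criteria classify every Gate-I failure and identify its repair.

Several earlier results are close. Bressan et al. (2024) characterize distribution-free interpretability over a VC class by membership in the algebra generated by its closure. Our criteria fix the law and specify forbidden patterns. Czerwiński et al. (2013) prove a qualitative alternation criterion for separation by upward-closed sets of a well-quasi-order. The closest quantitative result is the box-cover theorem of Bárány & Lehel (1987), as sharpened by Pálvölgyi & Gyárfás (2014). It yields $O(2^{2^{M-1}}M^2\log M)$ coordinate cuts for a finite binary sample in which no negative point lies in the box spanned by two positive points. We use their decomposition into orders, together with the fractional argument of Alon (1998) for the $d$-interval problem of Tardos (1995) and Kaiser (1997). Our convex criterion follows the duality and $\varepsilon$-net scheme that Alon & Kalai (1995) apply to hyperplane transversals. Its Ramsey estimates are due to Suk (2014), Eliáš et al. (2014) and Bárány et al. (2016).

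## 2 MONOTONE ALTERNATION CONTROLS BOTH GATES

Fix a probability space $(\mathcal X,\mu)$, a finite label set $\mathcal Y$, and measurable maps $F:\mathcal X\to\mathbb R^m$ and $R:\mathcal X\to\mathcal Y$. The feature law $\nu=F_\#\mu$ is arbitrary, and $\lambda_m$ denotes Lebesgue measure. A *record* is a pair $(f,y)\in\mathbb R^m\times\mathcal Y$. Random records have the law of $(F,R)$.

A vocabulary is a finite nonempty set $\mathcal W\subset\mathbb R^m\setminus\{0\}$. Let $w_1,\dots,w_M$ be a maximal pairwise nonparallel subset, and call $\langle w_j,f\rangle$ the *named coordinates* of $f$. The hyperplanes $w_j^\perp$ divide $\mathbb R^m$ into chambers that come in opposite pairs. Let $q$ be the number of pairs. Thus $q=2^{M-1}$ for independent directions and $q=M$ in the plane.

**Definition 1 (Three budgets).** A *cut* is a set $\{\ell\ge0\}$ (weak) or $\{\ell>0\}$ (strict) with $\ell$ affine. It is *named* if $\ell=\langle w,\cdot\rangle-t$ for some $w\in\mathcal W$. A finite family of cuts *transcribes* $R$ if $R$ is almost surely a function of their indicators at $F$. Over transcribing families, define:

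- $K_{\mathcal W}$, the least number of distinct boundary hyperplanes, using weak named cuts;
- $\overline K_{\mathcal W}$, the least number of cuts, using weak or strict named cuts;
- $K_{\rm lin}$, the least number of cuts, using arbitrary cuts.

An empty minimum is $\infty$.

For binary labels, $K_{\mathcal W}$ is the traceability budget. A strict cut along $w$ is the complement of a weak cut along $-w$, and a hyperplane bounds two weak cuts. Hence
$$K_{\mathcal W\cup-\mathcal W}\le\overline K_{\mathcal W}\le2K_{\mathcal W}.\tag{1}$$
If named hyperplanes are $\nu$-null, as Anonymous (2026) assumes, then $\overline K_{\mathcal W}=K_{\mathcal W}$.

**Definition 2 (Alternation numbers).** A sequence $(f_0,y_0),\dots,(f_a,y_a)$ is an *alternating chain of length $a$* if consecutive labels differ. A cut *crosses* step $i$ if it contains exactly one of $f_{i-1},f_i$. The sequence is *monotone* if each named coordinate is nondecreasing or nonincreasing along it. It is *convex* if every cut crosses at most $m$ steps.

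Let $A$ be the supremum of those $a$ for which $a+1$ independent random records form a monotone alternating chain with positive probability. Define $A_{\rm c}$ in the same way for convex chains.

Both numbers ignore null changes to $R$. Neither presupposes that $R$ factors through $F$.

**Theorem 3 (Alternation characterization).** *For every law, decision and vocabulary,*
$$A\;\le\;\overline K_{\mathcal W}\;\le\;M(2M-1)\big((A+1)^q-1\big).\tag{2}$$
*In particular, $\overline K_{\mathcal W}$ is finite exactly when $A$ is finite. If $\nu\sim\lambda_m$, then $A\le K_{\mathcal W}\le A^q$.*

The bounds do not depend on the number of labels.

**Proposition 4 (The exponent is optimal).** *Fix any vocabulary and an integer $a\ge1$.*

*(i) Some finitely supported law and binary decision have $A=a$ and $\overline K_{\mathcal W}\ge a(a+1)^{q-1}$.*

*(ii) If $a$ is even, then under every $\nu\sim\lambda_m$ some binary decision has $A\le a$ and $K_{\mathcal W}=2M(a/2)^q$.*

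Thus the upper bound in (2) is attained within a factor $4M^2$ at every value of $A$. For two directions, the bound $K_{\mathcal W}\le A^2$ is attained exactly at every even value.

Both quantities are limits of sample statistics. Given independent random records, let $m_n$ be the fewest named cuts separating all differently labeled pairs among the first $n$, with $m_n=\infty$ if this is impossible. Let $a_n$ be the greatest length of a monotone alternating chain that uses each of these $n$ records at most once.

**Proposition 5 (Sample floors converge).** *Almost surely, $m_n\uparrow\overline K_{\mathcal W}$ and $a_n\uparrow A$.*

Proposition 6 of Anonymous (2026) treats $m_n$ as a lower bound on the budget. When named hyperplanes are null, Proposition 5 shows that this bound eventually equals any finite $K_{\mathcal W}$ and diverges otherwise. The proofs for this section are in Appendices A and B.

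## 3 CONVEX ALTERNATION DECIDES LINEAR REPAIR

Some finite vocabulary passes Gate I exactly when $K_{\rm lin}<\infty$. This condition can be stated without reference to candidate directions. Write $\operatorname{twr}_1(x)=x$ and $\operatorname{twr}_{i+1}(x)=2^{\operatorname{twr}_i(x)}$.

**Theorem 6 (Linear-repair characterization).** *There is a constant $C_m$ such that, for every law and decision,*
$$A_{\rm c}/m\;\le\;K_{\rm lin}\;\le\;\operatorname{twr}_m(C_mA_{\rm c}).$$

**Proposition 7 (The tower is necessary).** *For $m\ge2$ there is $c_m>0$ with the following property. For every $\nu\sim\lambda_m$ and all large $a$, some binary decision has $A_{\rm c}\le a$, while every vocabulary passing Gate I has at least $\operatorname{twr}_m(c_ma)$ directions.*

The proofs are in Appendix C. Because singular laws are allowed, Theorem 6 also decides polynomial repair. Replace $F$ by the vector of its monomials of degree at most $d$. Finitely many polynomial scalars of degree at most $d$ suffice exactly when this lifted representation has finite convex alternation.

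## 4 FOUR MECHANISMS COVER EVERY FAILURE

The essential boundary records where two labels meet, but not the sides from which they approach. Keeping that information gives a criterion for $K_{\mathcal W}$ itself.

A *side* is a symbol $t^+$ with $-\infty\le t<\infty$, or $t^-$ with $-\infty<t\le\infty$. Order sides by value, with $t^-<t^+$; this is the classical split interval. A *corner* $c$ assigns a side $c_w$ to each $w\in\mathcal W$. Extended reals $l_w<u_w$ specify a *box*
$$B=\{f:l_w\le\langle w,f\rangle<u_w\text{ for all }w\in\mathcal W\},$$
which *surrounds* $c$ if $l_w^+\le c_w\le u_w^-$ for all $w$. The box is *pure* if at most one label has positive probability on $\{F\in B\}$. The *sided boundary* is the set of corners surrounded by no pure box.

**Proposition 8 (Sided-boundary characterization).** *For every law and decision, $K_{\mathcal W}<\infty$ if and only if the sided boundary is empty.*

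**Theorem 9 (Unrestricted obstruction classification).** *For every law and decision, $K_{\mathcal W}=\infty$ if and only if one of the four conditions in Table 1 holds. The conditions are mutually exclusive, and each has the consequence shown.*

Table 1: The four obstructions and their repairs.

| | Condition | Consequence |
|---|---|---|
| B1 | $R$ does not factor through $F$ almost surely | No measurable function of $F$ repairs the interface |
| B2′ | $R$ factors and $A_{\rm c}=\infty$ | No finite set of directions repairs it |
| B3′ | $A_{\rm c}<\infty$ and $A=\infty$ | At most $\operatorname{twr}_m(C_mA_{\rm c})$ directions repair it; directions parallel to named ones do not |
| B4 | $A<\infty$ and the sided boundary is nonempty | Adding $-\mathcal W$ repairs it; some named hyperplane has positive mass |

**Proposition 10 (The regular case).** *Let $\nu\sim\lambda_m$ and $R=\mathbf 1_D\circ F$. Then B4 does not occur, and B2′ holds exactly when the essential boundary of $D$ lies in no finite union of hyperplanes. Under the hypotheses of Theorem 12 of Anonymous (2026), B2′ is equivalent to B2, and B3′ is equivalent to B3 without B2.*

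The proofs are in Appendix D. Three examples with the coordinate vocabulary show what the larger classification adds.

**Flat named facets.** Under a standard Gaussian law on $\mathbb R^2$, let $R=\mathbf 1\{\sin f_1\ge0\}$. Every boundary patch is flat and has a named normal. There are infinitely many boundary lines, so B2′ holds.

**A one-point boundary.** Give the cones $\{0<f_2<f_1/2\}$ and $\{0<f_1<f_2/2\}$ different labels, and take a density that is positive exactly on their union. The essential boundary is the origin, which one named line covers. However, the points $4^i(3,1)$ for even $i$ and $4^i(1,3)$ for odd $i$ increase strictly in both coordinates and alternate between the open cones. Thus $A=\infty$. The direction $(1,-1)$ repairs the interface, so this is B3′.

**A tie on the wrong side.** Let $\nu=\frac12\delta_0+\frac12\mathrm{Unif}(0,1)$ and $R=\mathbf 1\{f>0\}$. Then $A=1$, but no pure box surrounds $0^+$. This is B4.

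## 5 WHAT THE CRITERIA ESTABLISH

The criteria settle existence for every law and bracket the cost of a transcript. They do not compute the minimum. When $\nu\sim\lambda_m$, the covering formula of Anonymous (2026) remains the exact expression for binary decisions. The exponent in Theorem 3 and the tower height in Theorem 6 are optimal, while the best prefactor in (2) is left open.

An observed monotone chain of length $a$ almost surely certifies $\overline K_{\mathcal W}\ge a$. Proposition 5 gives no rate, because long chains may be confined to a region of arbitrarily small probability.

## 6 CONCLUSION

Representability can be characterized without assumptions on the law or the decision boundary. Monotone alternation determines whether the named directions suffice, and convex alternation determines whether any finite set of directions does. The only further obstruction is the treatment of ties, which reversing the named directions removes.

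## REFERENCES

Noga Alon. Piercing $d$-intervals. *Discrete & Computational Geometry*, 19:333–334, 1998.

Noga Alon and Gil Kalai. Bounding the piercing number. *Discrete & Computational Geometry*, 13:245–256, 1995.

Anonymous. Vocabulary-relative traceability: Representability before complexity. Submission to ICLR 2027, 2026.

Imre Bárány and Jenő Lehel. Covering with Euclidean boxes. *European Journal of Combinatorics*, 8:113–119, 1987.

Imre Bárány, Jiří Matoušek, and Attila Pór. Curves in $\mathbb R^d$ intersecting every hyperplane at most $d+1$ times. *Journal of the European Mathematical Society*, 18:2469–2482, 2016. Numbering follows arXiv:1309.1147.

Marco Bressan, Nicolò Cesa-Bianchi, Emmanuel Esposito, Yishay Mansour, Shay Moran, and Maximilian Thiessen. A theory of interpretable approximations. In *Conference on Learning Theory*, pp. 648–668, 2024.

Wojciech Czerwiński, Wim Martens, and Tomáš Masopust. Efficient separability of regular languages by subsequences and suffixes. In *International Colloquium on Automata, Languages, and Programming*, 2013.

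Marek Eliáš, Jiří Matoušek, Edgardo Roldán-Pensado, and Zuzana Safernová. Lower bounds on geometric Ramsey functions. *SIAM Journal on Discrete Mathematics*, 28:1960–1970, 2014.

Paul Erdős and George Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

David Haussler and Emo Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

Tomáš Kaiser. Transversals of $d$-intervals. *Discrete & Computational Geometry*, 18:195–203, 1997.

Dömötör Pálvölgyi and András Gyárfás. Domination in transitive colorings of tournaments. *Journal of Combinatorial Theory, Series B*, 107:1–11, 2014.

Andrew Suk. A note on order-type homogeneous point sets. *Mathematika*, 60:37–42, 2014.

Gábor Tardos. Transversals of 2-intervals, a topological approach. *Combinatorica*, 15:123–134, 1995.

Vladimir Vapnik and Alexey Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

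## A FROM SAMPLES TO THE POPULATION

A *conflict* is an unordered pair of records with different labels. On a finite set, every cut agrees with a weak cut having rational parameters: shift its boundary off the set and then perturb it. For a named cut, only the threshold is perturbed. In particular, the events used below are measurable.

### A.1 Proof of Proposition 5 (Sample floors converge)

A transcript is almost surely correct on all sampled records, so $m_n\le\overline K_{\mathcal W}$.

For each $k$, consider the countable class of $\mathcal Y$-valued functions $g$ of at most $k$ weak named cuts with rational thresholds. The error sets $\{(f,y):g(f)\ne y\}$ have a polynomial growth function. Their empirical frequencies therefore converge uniformly to their probabilities, almost surely (Vapnik & Chervonenkis, 1971). Fix an outcome for which this holds for all $k$.

Suppose $\sup_nm_n\le k$. Then some $g_n$ in the class fits the first $n$ records, and $\mu(g_n\circ F\ne R)\to0$. Pass to a subsequence on which the directions and the readout table are fixed, and each threshold is either nondecreasing or strictly decreasing. Each cut then converges pointwise to a weak named cut, a strict named cut or a constant. Hence $g_n$ converges pointwise to a function $g$ of at most $k$ named cuts. Dominated convergence gives $g\circ F=R$ almost surely, so $\overline K_{\mathcal W}\le k$.

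There are countably many tuples of distinct indices, so $a_n\le A$ almost surely. For each finite $a\le A$, disjoint blocks of $a+1$ records are independent trials that form a chain with the same positive probability. Thus $a_n\uparrow A$. □

### A.2 Two transfer lemmas

**Lemma 11 (Limits of arbitrary cuts).** *If, almost surely, the conflicts of every finite sample can be separated by $k$ cuts, then $K_{\rm lin}\le2mk$.*

*Proof.* We claim that on any $r$-dimensional affine subspace $V$, every sequence of weak cuts $\{\ell_n\ge0\}$ has a subsequence converging pointwise to a Boolean combination of at most $2r$ cuts.

This is clear if $r=0$ or if infinitely many $\ell_n$ vanish on $V$. Otherwise, normalize the restrictions $\ell_n|_V$ and pass to a subsequence converging to a nonzero affine function $\ell$. Off $\{\ell=0\}$, the cuts converge to $\{\ell>0\}$. The set $V\cap\{\ell=0\}$ is empty or has dimension $r-1$, and induction applies there. The two cuts $\{\ell>0\}$ and $\{\ell\ge0\}$ join the two parts, which proves the claim.

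Now repeat the argument of Appendix A.1 with arbitrary rational weak cuts, applying the claim to each of the $k$ sequences of cuts. □

**Lemma 12 (No tied conflicts).** *If $A<\infty$, then almost surely the records of every sampled conflict differ in a named coordinate. If $A_{\rm c}<\infty$, then almost surely they have different feature vectors.*

*Proof.* Let $U$ be the vector of named coordinates in the first case, and $U=F$ in the second. By Fubini's theorem, two independent records have equal $U$ and labels $y\ne y'$ with probability
$$\sum_u\mu(U=u,R=y)\,\mu(U=u,R=y').$$
If a summand is positive, alternating between its two events gives chains of every length with positive probability. Along these chains $U$ is constant, so they are monotone in the first case and convex in the second. □

## B MONOTONE CHAINS

Choose one chamber from each opposite pair, and let $C_1,\dots,C_q$ be their closures. Write $f\preceq_\sigma f'$ if $f'-f\in C_\sigma$, and use the same notation for records. Each relation is transitive, and its increasing sequences are monotone. Any two points are comparable in at least one of the $q$ relations.

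### B.1 The finite bound

**Lemma 13 (Finite monotone bound).** *Let $S$ be a finite set of records in which the records of each conflict differ in a named coordinate. Suppose every monotone alternating chain of distinct records of $S$ has length at most $a$. Then at most $M(2M-1)((a+1)^q-1)$ named cuts separate all conflicts.*

*Proof.* A monotone alternating chain in $S$ cannot repeat a record, since the term after the first occurrence would have the same named coordinates and a different label.

*Types.* Let $h_\sigma(z)\in\{0,\dots,a\}$ be the greatest length of a $\preceq_\sigma$-increasing alternating chain ending at $z$. If $z\preceq_\sigma z'$ and their labels differ, then $h_\sigma(z')>h_\sigma(z)$. The *type* of a conflict $e$ is the vector with entries $g_\sigma(e)=\max_{z\in e}h_\sigma(z)$. The two records of $e$ are comparable in some relation, so its type is nonzero. There are at most $(a+1)^q-1$ types, and it suffices to treat each with $M(2M-1)$ cuts.

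*Conflicts of one type overlap.* Let $l_j(e)\le u_j(e)$ be the two values of the $j$th named coordinate on $e$. Say that $e$ *covers* $e'$ if
$$l_j(e')<u_j(e)\le u_j(e')\quad\text{for some }j.$$
Every conflict covers itself. We show that of any two conflicts of equal type, one covers the other.

Suppose neither of $e,e'$ covers the other. If $u_j(e)\le u_j(e')$, then $u_j(e)\le l_j(e')$. Otherwise $u_j(e')\le l_j(e)$. Consider the four differences $f'-f$ with $f$ from $e$ and $f'$ from $e'$. For each $j$, their inner products with $w_j$ are all nonnegative or all nonpositive.

Let $v$ be their sum, and let $C$ be a closed chamber containing $v$. If $\langle w_j,v\rangle\ne0$, all four differences satisfy the $j$th inequality defining $C$. If $\langle w_j,v\rangle=0$, all four are orthogonal to $w_j$ and again satisfy it. So all four lie in $C$. After exchanging $e$ and $e'$ if necessary, $C=C_\sigma$ for some $\sigma$.

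Take $z\in e$ with $h_\sigma(z)=g_\sigma(e)$. Some $z'\in e'$ has a label different from that of $z$, and $z\preceq_\sigma z'$. Hence $g_\sigma(e')>g_\sigma(e)$, and the types differ.

*Rounding.* This step follows Alon (1998). Let $T$ be the set of conflicts of one type. If $e,e'$ are drawn independently from any distribution on $T$, symmetry gives
$$\Pr(e\text{ covers }e')\ge\tfrac12\big(1+\Pr(e=e')\big)\ge\tfrac12\big(1+|T|^{-1}\big).$$
By the minimax theorem, there is a distribution of $e$ on $T$ under which each fixed $e'\in T$ is covered with probability greater than $1/2$.

Let $G_j$ be the distribution function of $u_j(e)$. Take the weak cuts along $w_j$ at the thresholds
$$t_{ji}=\min\{t:G_j(t)\ge i/(2M)\},\qquad 1\le j\le M,\quad 1\le i\le2M-1.$$
For each $e'\in T$, the union bound gives $j$ with $G_j(u_j(e'))-G_j(l_j(e'))>1/(2M)$. Some $i/(2M)$ lies strictly between these two values. Then $l_j(e')<t_{ji}\le u_j(e')$, so that cut separates $e'$. □

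### B.2 Proof of Theorem 3 (Alternation characterization)

A transcript is almost surely correct on independent records, so every step of an alternating chain is crossed by one of its cuts. A named cut crosses a monotone chain at most once. This gives $A\le\overline K_{\mathcal W}$.

If $A<\infty$, Lemma 12 and the bound $a_n\le A$ show that almost surely every finite sample satisfies Lemma 13 with $a=A$. Proposition 5 then gives the upper bound in (2).

Now suppose $\nu\sim\lambda_m$ and $A<\infty$. Then $K=K_{\mathcal W}=\overline K_{\mathcal W}$ is finite. Take a minimum arrangement $L_1,\dots,L_K$. Each open cell has an almost-sure label. Each $L_i$ carries a facet between differently labeled cells, since otherwise it could be deleted.

Choose points $p_i$ successively in the relative interiors of these facets, so that no two share a named coordinate. This is possible because an earlier point does not lie on $L_i$, so each of the finitely many named hyperplanes through it differs from $L_i$.

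Suppose $K>A^q$. We use the standard labeling proof of the Erdős–Szekeres theorem. For each $p_i$ and each $\sigma$, record the greatest number of distinct chosen points in a $\preceq_\sigma$-increasing sequence ending at $p_i$. Any two points are comparable in some relation, so these $K$ vectors of positive integers are distinct. Some entry therefore exceeds $A$. This gives $A+1$ points whose successive differences lie in the interior of one $C_\sigma$.

Fix $v$ in that interior, and replace each of these points $p$ by $p-\eta v,\ p+\eta v$. For small $\eta>0$, the new sequence lies in open cells, is strictly monotone in every named coordinate, and has at least $A+1$ label changes. It contains an alternating subsequence of length $A+1$. Small balls around its terms have positive mass, and any choice of points from them keeps these properties. This contradicts the definition of $A$. □

### B.3 Proof of Proposition 4 (The exponent is optimal)

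We adapt the classical lexicographic example for monotone subsequences. Choose $v_\sigma$ in the interior of $C_\sigma$, and put
$$p_x=\sum_{\sigma=1}^q\delta^\sigma x_\sigma v_\sigma,\qquad x\in\{0,\dots,n-1\}^q.$$
Take $\delta>0$ so small that $p_{x'}-p_x$ lies in the interior of $C_\sigma$ whenever $x,x'$ first differ at $\sigma$ and $x_\sigma<x'_\sigma$.

In a monotone sequence of distinct points $p_x$, all forward differences lie in one chamber $\pm C_\sigma$. The $\sigma$th digits are therefore distinct, and the sequence has at most $n$ terms.

(i) Take $n=a+1$, use the uniform law on the points $p_x$, and label $p_x$ by the parity of $x_q$. Then $A\le a$. Fixing the first $q-1$ digits gives a *row*, which is a monotone alternating chain of length $a$. So $A=a$, and each row needs $a$ cuts.

All differences from one row to another lie in a single open chamber. Two rows thus occupy disjoint intervals in every named coordinate, and no named cut splits both. Hence $\overline K_{\mathcal W}\ge a(a+1)^{q-1}$.

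(ii) Take $n=a/2$, and let the positive region be the union of the sets
$$Q_x=\{f:|\langle w_j,f-p_x\rangle|\le\eta\|w_j\|\text{ for all }j\}.$$
Choose $\eta>0$ so small that these sets occupy disjoint intervals in every named coordinate.

Two positive terms of a monotone alternating chain cannot lie in the same $Q_x$, since all terms between them would lie there too. The centers of the visited sets form a monotone sequence. So there are at most $n$ positive terms, and $A\le2n=a$.

Each $Q_x$ has $2M$ facets, because its defining hyperplanes are tangent to one ball at distinct points. The resulting $2Mn^q$ hyperplanes are distinct and suffice for a transcript. If a finite arrangement omitted one of them, a generic point of that facet would lie in an open cell containing positive mass of both labels. Hence $K_{\mathcal W}=2Mn^q$. □

## C CONVEX CHAINS

Constants in this appendix depend only on $m$.

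### C.1 Homogeneous sequences

A sequence with an $r$-dimensional affine hull is *homogeneous* if all its subsequences of $r+1$ terms have the same nonzero orientation in that hull. Constant sequences are homogeneous, with $r=0$. Equivalently, the matrix with columns $(1,f_i)$ has rank $r+1$, and on some $r+1$ rows all its maximal minors have one nonzero sign. Homogeneity therefore depends only on the signs of the minors of this matrix.

A sequence in $\mathbb R^r$ is in *general position* if any $r+1$ or fewer terms are affinely independent. Let $\mathrm{OT}_r(n)$ be the least $N$ such that every such sequence of $N$ points has a homogeneous subsequence of $n$ terms. We use three published facts.

**(R1)** Every sequence of $N$ distinct reals has a monotone subsequence of at least $\sqrt N$ terms, so $\mathrm{OT}_1(n)\le n^2$ (Erdős & Szekeres, 1935).

**(R2)** For fixed $r\ge2$, $\mathrm{OT}_r(n)=\operatorname{twr}_r(\Theta(n))$. The upper bound is due to Suk (2014). The lower bound is Theorem 1.3 of Bárány et al. (2016), building on Eliáš et al. (2014).

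**(R3)** Call a sequence in $\mathbb R^m$ *generic* if its projection to the first $d$ coordinates is in general position for every $d\le m$. A generic homogeneous sequence of $s$ points has a subsequence of $\Omega(s)$ terms with monotone first coordinate (Bárány et al., 2016, proof of Lemma 7.1).

The next lemma is a form of their Lemma 2.1.

**Lemma 14 (Homogeneity and convexity).** *A homogeneous sequence is convex. A convex sequence of at least $m+2$ points in general position in $\mathbb R^m$ is homogeneous.*

*Proof.* Let $f_0,\dots,f_{r+1}$ be in general position in an affine space of dimension $r$, and let $\Delta_i$ be the orientation determinant omitting $f_i$. By Cramer's rule, the value vectors of affine functions $\ell$ on these points are exactly those satisfying
$$\sum_i(-1)^i\Delta_i\,\ell(f_i)=0.$$
If all $\Delta_i$ have one sign, no cut crosses all $r+1$ steps, because the summands would weakly share a sign without all vanishing. So every cut crosses a homogeneous sequence at most $r\le m$ times.

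If the $\Delta_i$ have both signs, choose $b_i>0$ with $\sum_i b_i\Delta_i=0$. Some $\ell$ has $\ell(f_i)=(-1)^ib_i$, and its cut crosses every step. Thus, in a convex sequence in general position, the $(m+1)$-tuples within any $m+2$ terms have equal orientations. Any two $(m+1)$-tuples are linked by exchanges of one term, so all orientations agree. □

**Lemma 15 (Degenerate sequences).** *Let $m\ge2$ and $n\ge m+1$. There is $N\le\operatorname{twr}_m(O(n))$ such that every sequence of $N$ points in $\mathbb R^m$, repetitions allowed, has a homogeneous subsequence of $n$ terms.*

*Proof.* Put $L=\max_{1\le r\le m}\mathrm{OT}_r(n)$, $N_0=n$ and $N_r=L^rN_{r-1}$. We show by induction that $N_r$ terms suffice in an affine space of dimension $r$. The case $r=0$ is immediate.

For $r\ge1$, take a maximal subsequence in general position. If it has at least $L$ terms, we are done. Otherwise, every term lies in the affine hull of at most $r$ of its members. There are at most $L^r$ such hulls, each of dimension below $r$. One of them contains $N_{r-1}$ terms, and induction applies.

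Finally, $N_m$ is at most a fixed power of $L$, so (R1) and (R2) give the bound. □

### C.2 The finite bound

**Lemma 16 (Finite convex bound).** *Let $m\ge2$ and $a\ge1$. Let $S$ be a finite set of records in which the records of each conflict have different feature vectors. Suppose every convex alternating chain of distinct records of $S$ has length at most $a$. Then at most $\operatorname{twr}_m(O(a))$ cuts separate all conflicts.*

*Proof.* We may assume that a conflict exists. Take $N$ from Lemma 15 for $n=a+m+1$, and put $\varepsilon=\frac14(4N)^{-m-1}$. Represent each of the finitely many traces of cuts on $S$ by a weak cut. The minimax theorem gives one of two alternatives:

(a) some random cut separates each fixed conflict with probability greater than $\varepsilon$;

(b) some random conflict is separated by each fixed cut with probability at most $\varepsilon$.

In case (a), identify a cut with its coefficient vector in $\mathbb R^{m+1}$. The cuts separating a given conflict form the symmetric difference of two half-spaces, and these sets have VC dimension bounded in terms of $m$. By the $\varepsilon$-net theorem (Haussler & Welzl, 1987), some $O(\varepsilon^{-1}\log\varepsilon^{-1})$ cuts meet every such set of probability greater than $\varepsilon$. They separate all conflicts. Their number is polynomial in $N$, hence at most $\operatorname{twr}_m(O(a))$.

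It remains to exclude (b). Draw $N$ independent conflicts $e_1,\dots,e_N$, and order the two records of each by a fixed rule. A *selection* chooses one record from each conflict and gives a matrix with columns $(1,f_i)$. We show that, with positive probability, no minor's sign depends on the selection.

Specify a minor, a distinguished column $i$ in it, and a choice of first or second record for each of its other columns. There are at most $2^{m+1}N(2N)^m\le(4N)^{m+1}$ specifications. Conditional on the other conflicts, the minor is an affine function $\ell$ of $f_i$. Its sign differs between the two records of $e_i$ only if $\{\ell\ge0\}$ or $\{\ell>0\}$ separates $e_i$. By independence, this has probability at most $2\varepsilon$.

The union bound is at most $1/2$. Fix an outcome in which no such event occurs. Changing a selection one column at a time then preserves the sign of every minor, including zero signs.

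Apply Lemma 15 to one selection. It gives $n$ indices on which that selection, and hence every selection, is homogeneous. Along these indices, choose from each conflict a record whose label differs from the preceding choice. By Lemma 14, the result is a convex alternating chain of length $n-1>a$.

Its feature vectors are not all equal, by the assumption on conflicts. A nonconstant homogeneous sequence has distinct terms, so this chain contradicts the hypothesis. □

### C.3 Proof of Theorem 6 (Linear-repair characterization)

Almost surely, every step of an alternating chain is crossed by a cut of any fixed transcript. Each cut crosses a convex chain at most $m$ times, so $A_{\rm c}\le mK_{\rm lin}$.

For $m=1$, convex and monotone chains coincide, and (2) with $M=q=1$ gives $K_{\rm lin}=A_{\rm c}$. If $A_{\rm c}=0$, then $R$ is almost surely constant, because every two-term sequence is convex.

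Suppose $m\ge2$ and $1\le A_{\rm c}<\infty$. Almost surely, no tuple of distinct sample indices forms a convex alternating chain longer than $A_{\rm c}$. By Lemmas 12 and 16, the conflicts of every finite sample are separated by $\operatorname{twr}_m(O(A_{\rm c}))$ cuts. Lemma 11 completes the proof, with its factor $2m$ absorbed into $C_m$. □

### C.4 Proof of Proposition 7 (The tower is necessary)

For large $n$, take a sequence of $\mathrm{OT}_m(n)-1$ points in general position with no homogeneous subsequence of $n$ terms. Perturb it to be generic without changing any orientation. By (R1) and (R2), it has a subsequence $p_1,\dots,p_N$ with monotone first coordinate and $N\ge\operatorname{twr}_m(\Omega(n))$.

Surround the points by disjoint closed $m$-simplices $Q_i$, with no two facets parallel. Make them so small that moving each $p_i$ within $Q_i$ changes no orientation. Let their union be the positive region. As in Appendix B.3, every transcript uses every facet hyperplane, so it needs at least $N$ directions.

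Consider a convex alternating chain of length $b$. At least $b/2$ of its terms are positive. Each term in $Q_i$, unless it ends the chain, is followed by a step crossed by one of the $m+1$ cuts defining $Q_i$. Each simplex therefore contains at most $m(m+1)+1$ terms. The chain thus has a subsequence of $s=\Omega(b)$ terms lying in distinct simplices.

If $s\ge m+2$, this subsequence is convex and in general position, so it is homogeneous by Lemma 14. The corresponding points $p_i$, in the same order, are also homogeneous. By (R3), $\Omega(s)$ of them have monotone first coordinate. Up to reversal, which preserves homogeneity, they form a subsequence of $p_1,\dots,p_N$. They therefore number fewer than $n$.

Hence $b=O(n)$, so $A_{\rm c}\le Cn$ for a constant $C$. Taking $n=\lfloor a/C\rfloor$ proves the proposition. □

## D THE CLASSIFICATION

### D.1 Proof of Proposition 8 (Sided-boundary characterization)

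The thresholds of a finite weak transcript divide each named axis into half-open intervals. The resulting boxes are pure, and every corner is surrounded by one of them.

For the converse, the sides form a complete linear order, which is compact in its order topology. Each interval $[l^+,u^-]$ is open: its left endpoint is the least side or has an immediate predecessor, and similarly on the right. The corners therefore form a compact product space, and the corners surrounded by a given box form an open set.

If the sided boundary is empty, finitely many pure boxes surround all corners. A box surrounds $(\langle w,f\rangle^+)_{w\in\mathcal W}$ exactly when it contains $f$, so these boxes cover $\mathbb R^m$. Give each box its almost-sure label, choosing arbitrarily for null boxes. Assign to $f$ the label of the first box containing it. This rule agrees with $R$ almost surely and uses finitely many weak named cuts. □

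### D.2 Proof of Theorem 9 (Unrestricted obstruction classification)

Theorems 3 and 6 give
$$A<\infty\iff\overline K_{\mathcal W}<\infty,\qquad A_{\rm c}<\infty\iff K_{\rm lin}<\infty.$$
Also $K_{\rm lin}\le\overline K_{\mathcal W}$, and finite $K_{\rm lin}$ implies factorization. The four conditions are therefore mutually exclusive, and $A=\infty$ exactly when B1, B2′ or B3′ holds. In that case $K_{\mathcal W}=\infty$ by (1). If $A<\infty$, Proposition 8 shows that $K_{\mathcal W}=\infty$ exactly when B4 holds.

We now verify the consequences. Every transcript over measurable functions of $F$ factors through $F$, which settles B1. Under B2′ we have $K_{\rm lin}=\infty$, so every finite vocabulary fails.

Under B3′, take the transcript given by Theorem 6, replace its strict cuts by their weak complements, and name their normals. This gives the stated repair. Directions parallel to named ones leave $A$ unchanged and so cannot give a repair.

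Under B4, (1) gives $K_{\mathcal W\cup-\mathcal W}\le\overline K_{\mathcal W}<\infty$. Since $\overline K_{\mathcal W}\ne K_{\mathcal W}$, some named hyperplane has positive mass. □

### D.3 Proof of Proposition 10 (The regular case)

All hyperplanes are null, so B4 cannot occur. By Theorem 7 of Anonymous (2026), a vocabulary has finite budget exactly when finitely many of its hyperplanes cover the essential boundary. Applying this to every finite vocabulary and using Theorem 6 gives the description of B2′.

Under the regularity hypotheses, their Theorem 12 also applies to every finite vocabulary. A curved patch makes all these budgets infinite, so it implies B2′. Without a curved patch, the finitely many hypersurface strata are flat. Naming their normals then gives a finite budget, so B2′ fails. Thus B2′ is equivalent to B2. The remaining failures are B3′ by Theorem 9, and they are B3 without B2 by their Theorem 12. □
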